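# Exact Encoded Distributed Optimization with Logarithmic Redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear encoding of the data protects distributed least-squares optimization against node failures, but the surviving nodes then solve a perturbed problem. Replication leaves the problem intact, but needs redundancy $e+1$ for $e$ failures. We show that exponentially less redundancy is enough. For $m$ nodes and any $e$ failures, we construct encodings of redundancy $O\big(\frac{m}{m-e}\log(e+1)\big)$ such that, once each surviving node rescales its own rows, the encoded objective is identical to the original one. No data is moved and nothing is decoded. At the cost of a further factor $2^{O(\log^* e)}$, the nodes need only discard some of their rows. We also prove that action at the nodes is necessary: if only the server adapts, through one nonnegative weight per node, the redundancy must be at least $\frac13 m^{e/m}$.**

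## I. Introduction

Large regression and classification problems are commonly solved on many machines, each holding part of the data. When some machines fail for the duration of the computation, their data drops out of the objective, and the remaining machines converge to the wrong answer. Redundant storage can prevent this, and the basic question is how much of it is needed.

If the data is stored uncoded, as in replication or gradient coding [2], surviving $e$ failures requires $e+1$ copies of every sample. Karakus, Sun and Diggavi [1] proposed to store linear combinations of the samples instead, and to let the survivors solve the least-squares problem that their encoded data defines. Any solver can then be used unchanged, and a small redundancy suffices, but the solution is only approximate. The later analyses [3], [4] of this data encoding also give approximate solutions.

Polynomially coded regression [5] and Lagrange coded computing [6] recover exact gradients with constant redundancy, by interpolating the responses of the nodes. Interpolation uses coefficients of both signs, so the objective is no longer a sum of convex local terms, and numerical errors are amplified. The condition number bounds obtained for polynomial codes in [7], [8] grow exponentially with $e$.

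We ask whether the approach of [1] can itself be made exact with little redundancy. Since failures in [1] are persistent, the server can announce the failed set once. We let each survivor respond by rescaling the rows it already holds, and we require the resulting least-squares problem to be *the same* as the original. In the language of frames, the surviving encoding vectors must form a scalable frame [10]. This is an exact algebraic condition, unlike the bounded condition number required of erasure-robust frames [9]. The only published scheme we know that meets it is $(e+1)$-fold replication.

We prove three results. First, when any fixed fraction of the nodes may fail, redundancy $O(\log e)$ is sufficient. Second, almost the same redundancy is sufficient when a node may only keep or discard each row. Third, if the nodes remain oblivious to the failures, as in [1], exactness requires polynomial redundancy, even when the server gives each node an arbitrary nonnegative weight. A single announcement of the failed set therefore reduces the required storage exponentially.

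Section II sets up the model. Section III states the first two results and describes the construction, Section IV gives the lower bound, and Section V discusses what remains open. Proofs are in the appendices.

## II. Model and Preliminaries

As in [1], the problem to be solved is

$$\min_{\theta\in C} g(\theta):=\min_{\theta\in C}\|X\theta-y\|^2, \tag{1}$$

where $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$, and $C\subseteq\mathbb R^d$. Node $i\in[m]$ stores $S_i[X\;\;y]$, where $S_i\in\mathbb R^{\ell\times n}$ does not depend on the data. The redundancy factor is $\beta:=m\ell/n$.

After a set $A\subseteq[m]$ of nodes fails, each survivor $i$ multiplies its stored rows by $W_i^{1/2}$. Here $W_i$ is a nonnegative diagonal matrix that depends on $A$ but not on the data. The survivors then minimize

$$\widetilde g(\theta):=\sum_{i\notin A}\big\|W_i^{1/2}S_i(X\theta-y)\big\|^2 . \tag{2}$$

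We call $S=(S_1,\dots,S_m)$ an *$(m,e)$-code* of length $n$ if, for every $A$ with $|A|\le e$, the weights can be chosen so that

$$\sum_{i\notin A}S_i^\top W_iS_i=I_n. \tag{3}$$

It is a *selection code* if all weights can be taken in $\{0,1\}$. It is a *node-weighted code* if each $W_i$ can be taken to be a multiple of the identity, in which case the server can apply the weights itself.

Condition (3) gives $\widetilde g=g$. Up to a common factor, it is also necessary for (2) to have the same minimizers as (1) for all data. Indeed, if the left side $H$ of (3) is not a multiple of $I_n$, there are orthogonal vectors $x,y$ with $x^\top Hy\ne0$. For $X=x$ and $C=\mathbb R$, the point $\theta=0$ then solves (1) but not (2).

Comparing ranks in (3) shows that every $(m,e)$-code satisfies

$$\beta\ge\frac{m}{m-e}. \tag{4}$$

A code of length $n_0$ yields a code of any length $n\ge n_0$ with at most twice the redundancy: pad the data with zeros, and encode each group of $n_0$ rows separately.

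Throughout, $\log$ is to base 2, and $\log^*$ is the iterated logarithm. The letter $e$ always counts failures.

## III. Exactly Encoded Convex Programs

Our main result comes within a logarithmic factor of (4) for every number of failures.

*Theorem 1:* There is a universal constant $c$ such that, for all integers $1\le e<m$ and $n\ge m\,2^{c\log^5(e+1)}$, there is an $(m,e)$-code of length $n$ with

$$\beta\le c\,\frac{m}{m-e}\,\log(e+1).$$

Rescaling can be replaced by discarding at almost no cost.

*Theorem 2:* In the setting of Theorem 1, there is a selection $(m,e)$-code of length $n$ with

$$\beta\le c^{\,1+\log^* e}\,\frac{m}{m-e}\,\log(e+1).$$

For example, for large $n$ there are $n(\log m)^{1+o(1)}$ vectors in $\mathbb R^n$, divided into $m$ equal groups, such that any one percent of the groups contains an exactly tight frame. Both theorems are proved in Appendix D.

By (3), the matrix $\widetilde S$ obtained by stacking the $W_i^{1/2}S_i$ has orthonormal columns. The relative error of [1] is therefore exactly 1, for every data set, constraint set and admissible failure pattern. The encoded data matrix $\widetilde SX$ has the same singular values as $X$.

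The encoding also preserves numerical accuracy. Suppose the gradient term of each encoded row is computed with relative error at most $\epsilon$. By the Cauchy–Schwarz inequality, their sum has error at most

$$2\epsilon\|\widetilde SX\|_F\,\|\widetilde S(X\theta-y)\|=2\epsilon\|X\|_F\,\|X\theta-y\|,$$

which is the bound for uncoded data with no failures.

The construction has three ingredients.

### A. A code on the cube

Let $\Omega=\{-1,1\}^t$, and let $\Omega_+$ and $\Omega_-$ be the sets of points whose coordinates have product $1$ and $-1$, respectively. The degree of a function on $\Omega$ is its degree as a multilinear polynomial.

*Lemma 1:* For integers $0\le q<t$, there is a space $V$ of real functions on $\Omega$ with $\dim V\ge\big(1-\frac{q+1}{\sqrt t}\big)2^{t-1}$ such that

$$\sum_{z\in\Omega_+}u(z)f(z)^2=\sum_{z\in\Omega_-}u(z)f(z)^2 \tag{5}$$

for every $f\in V$ and every $u$ of degree at most $q$.

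*Lemma 2:* Let $1\le\tau\le t$ be integers. Any assignment of values in $\{0,1\}$ to at most $\tau$ points of $\Omega$ extends to

(a) a function $u:\Omega\to\{0,1\}$ of degree at most $\tau$, and

(b) a function $u:\Omega\to[0,1]$ of degree at most $\lceil\sqrt\tau\ln(4\tau)\rceil$.

See Appendix A for the proofs. Lemma 1 is a real analogue of the duality of Reed–Muller codes. It uses a Hamming ball of density almost one half, as in the examples of Kříž [11] and Ruzsa [12] in additive combinatorics. Lemma 2(b) uses Chebyshev polynomials in the manner of Nisan and Szegedy [13].

*Corollary 1:* Let $1\le\tau\le t$ and $q=\lceil\sqrt\tau\ln(4\tau)\rceil$. If $\delta:=(q+1)/\sqrt t<1$, there is a $(2^t,\tau)$-code of length at most $2^t$ with $\beta\le 2/(1-\delta)$.

*Proof:* By (5) with $u=1$, the form $\|f\|^2:=\sum_{\Omega_+}f^2=\sum_{\Omega_-}f^2$ is positive definite on $V$. Identify $V$ isometrically with $\mathbb R^n$, and give node $z\in\Omega$ the single row $f\mapsto f(z)$.

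Given at most $\tau$ failures, Lemma 2(b) provides $u$ equal to 0 at the failed nodes in $\Omega_+$ and to 1 at those in $\Omega_-$. Use the weights $u$ on $\Omega_+$ and $1-u$ on $\Omega_-$. They are nonnegative and vanish at the failed nodes. By (5),

$$\sum_{\Omega_+}uf^2+\sum_{\Omega_-}(1-u)f^2=\|f\|^2,$$

which is (3). ■

### B. Composing codes

The cube code tolerates only a tiny fraction of failures. We therefore treat its nodes as virtual *tasks*, and protect each task with a second code placed on a subset of the physical nodes. This adapts the distance amplification of Alon, Edmonds and Luby [14], which was applied to codes of vanishing relative distance in [15].

*Lemma 3:* Let $0<\epsilon<p<1$. Suppose we have an $(M,\tau)$-code with $\tau$ an integer, and a $(D,pD)$-code. Let $v$ be a divisor of $M$, and assume

$$v\le\epsilon^2\tau,\qquad \log M\le\epsilon^2D. \tag{6}$$

Then there is a $(Dv,(p-\epsilon)Dv)$-code whose redundancy and length are the products of those of the two codes. If both are selection codes, so is the new code.

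The proof is given in Appendix B. For the cube code, $\log M$ needs to be only slightly larger than $\tau$, so (6) allows $v$ to be almost as large as $D$. Thus *doubling the redundancy nearly squares the number of nodes*, while the tolerated fraction of failures barely changes. About $\log\log m$ such steps reach $m$ nodes, with redundancy $O(\log m)$.

### C. Networks of cubes

This recursion alone gives a length exponential in roughly $\sqrt m$, and it uses fractional weights. To remove both drawbacks, we read (5) as a conservation law for a gate with inputs $\Omega_+$ and outputs $\Omega_-$. We connect many such gates in layers, in the style of a Tanner code [16]. The redundancy grows linearly with the depth, while the number of tolerated failures grows exponentially.

*Lemma 4:* For every sufficiently large integer $a$, there is a selection $(M,2^a)$-code of length at most $M$ with $\beta=O(a/\log a)$, where $2^a$ divides $M$ and $\log M\le41a^5$.

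See Appendix C for the proof.

## IV. Lower Bound for Oblivious Nodes

The codes above ask each node to treat its rows differently according to the failure pattern. The next result shows that no choice of nonnegative weights at the server can replace this step.

*Theorem 3:* For integers $1\le e<m$, every node-weighted $(m,e)$-code, of any length, satisfies

$$\beta\ge\tfrac13\,m^{(e+1)/m}.$$

When a fixed fraction $p$ of the nodes may fail, node weights thus require redundancy $\Omega(m^p)$, whereas row weights achieve $O(\log m)$. The model of [1] is the case where all survivors have the same weight, so Theorem 3 confirms that giving up exactness was necessary there.

The proof is in Appendix E. Exactness forces every traceless quadratic form to be nonnegative, in total, on the rows of more than $e$ nodes. We test this on a random sum of forms built from the nodes themselves. Each node then sees a random walk, and low redundancy makes this walk negative too often.

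## V. Discussion

We do not know whether the logarithm in Theorem 1 is necessary. The only lower bound we give for row weights is (4). The required length is quasi-polynomial in $e$, and it would be useful to make it polynomial.

The codes involve random choices, made once and valid for all data and all failure patterns. Given the failure pattern, the proofs compute the weights explicitly. The constants have not been optimized, and we make no claim about performance at practical sizes.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Let $V$ consist of the functions of degree at most $k=\lfloor(t-q-1)/2\rfloor$. Then $uf^2$ has degree at most $2k+q<t$. It is therefore orthogonal to $z_1\cdots z_t$, which is (5).

There are as many monomials of degree at least $t-k$ as of degree at most $k$. The number of remaining degrees is $t-2k-1\le q+1$, and each has at most $\binom{t}{\lfloor t/2\rfloor}\le2^t/\sqrt t$ monomials. Hence $2\dim V\ge2^t-(q+1)2^t/\sqrt t$. ■

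*Proof of Lemma 2:* Let $F$ be the given set of points. Start with $J=\emptyset$, and as long as two points of $F$ agree on $J$, add a coordinate on which they differ. Each step increases the number of distinct restrictions of $F$ to $J$, so fewer than $\tau$ steps occur. Enlarge $J$ to size $\tau$.

For (a), take any $\{0,1\}$-valued function of the coordinates in $J$ that has the prescribed values.

For (b), let $q=\lceil\sqrt\tau\ln(4\tau)\rceil$, and let $T_q$ be the Chebyshev polynomial of degree $q$. We have $|T_q|\le1$ on $[-1,1]$, and

$$T_q(1+2/\tau)\ge\tfrac12(1+2/\sqrt\tau)^q\ge\tfrac12\exp(q/\sqrt\tau)\ge2\tau .$$

For $x\in F$, let $\rho_x(z)\in\{0,\dots,\tau\}$ be the number of coordinates in $J$ on which $z$ and $x$ differ. This is an affine function of $z$. Define

$$P_x(z):=\frac{T_q\big(1+2(1-\rho_x(z))/\tau\big)}{T_q(1+2/\tau)} .$$

Then $P_x(z)=1$ if $z$ agrees with $x$ on $J$, and $|P_x(z)|\le1/(2\tau)$ otherwise.

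The matrix $[P_x(z)]_{z,x\in F}$ thus differs from the identity by at most $1/2$ in the $\ell_\infty$ operator norm. Consequently, any prescribed signs on $F$ are attained by a function $P=\sum_{x\in F}c_xP_x$ with all $|c_x|\le2$. If $z$ agrees on $J$ with a point of $F$, then $P(z)=\pm1$. Otherwise $|P(z)|\le\tau\cdot2/(2\tau)=1$. With the appropriate signs, $u=(1+P)/2$ is the required function. ■

## Appendix B: Proof of Lemma 3

Let $O_1,\dots,O_M$ be the blocks of the first code, and $Q_1,\dots,Q_D$ those of the second. Index the new nodes by $(j,b)\in[D]\times[v]$. Draw maps $h_1,\dots,h_D:[M]\to[v]$ independently, each uniform among the maps that take every value exactly $M/v$ times.

Node $(j,b)$ receives the rows of $O_x\otimes Q_j$ for every task $x$ with $h_j(x)=b$. All nodes have the same number of rows, and both the length and the redundancy multiply.

Given a failure set $A$, call task $x$ *lost* if more than $pD$ of its nodes $(j,h_j(x))$ lie in $A$. Fix $A$ with $|A|\le(p-\epsilon)Dv$, and fix a set $K$ of $\tau$ tasks. Let

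$$Y:=\big|\{(x,j)\in K\times[D]:(j,h_j(x))\in A\}\big| .$$

Then $Y$ is a sum of $D$ independent hypergeometric variables with $\tau$ draws each, and $\mathbb EY=\tau|A|/v\le(p-\epsilon)\tau D$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial [17, Theorem 4]. Hoeffding's bound therefore gives

$$\mathbb P(\text{all tasks in }K\text{ are lost})\le\mathbb P(Y>p\tau D)\le\exp(-2\epsilon^2\tau D).$$

By (6), there are at most $2^{Dv}M^\tau\le2^{2\epsilon^2\tau D}$ pairs $(A,K)$. By the union bound, we can fix the maps so that every admissible $A$ causes fewer than $\tau$ lost tasks.

Given $A$, take weights $W_x$ for the first code, treating the lost tasks as failed. For each other task $x$, take weights $W'_{x,j}$ for the second code, treating $j$ as failed when $(j,h_j(x))\in A$. Failed blocks and lost tasks get weight zero. Give the rows of $O_x\otimes Q_j$ the weights $W_x\otimes W'_{x,j}$. These vanish on the failed nodes, and

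$$\sum_{x\text{ not lost}}\big(O_x^\top W_xO_x\big)\otimes\sum_jQ_j^\top W'_{x,j}Q_j=\sum_{x\text{ not lost}}\big(O_x^\top W_xO_x\big)\otimes I=I .$$

Products of weights in $\{0,1\}$ lie in $\{0,1\}$, which proves the last claim. ■

## Appendix C: Proof of Lemma 4

Set

$$E=2^a,\quad h=\Big\lceil\frac{3a}{\log a}\Big\rceil,\quad L=2h+1,\quad t=16a^4,\quad s=2^{t-1},\quad N=2^{40a^5}.$$

For large $a$, we have $L\le a$ and

$$(a/3)^h>8EL,\qquad N\ge3s\cdot8EL\cdot(27Ls)^{2L}. \tag{7}$$

Take $V$ from Lemma 1 with $q=a$, so that $\dim V\ge(1-\frac1{2L})s$.

*The network.* There are $L$ layers of $N$ gates. Each gate has $s$ input ports labeled by $\Omega_+$ and $s$ output ports labeled by $\Omega_-$. Directed wires join the outputs of each layer to the inputs of the next, according to a bijection. The inputs of the first layer carry *source wires*, and the outputs of the last layer carry *sink wires*. There are $M=(L+1)Ns$ wires in all, so $2^a$ divides $M$, and $\log M\le41a^5$ for large $a$.

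A set of gates *spans* the wires that have both ends in it. We choose the bijections so that

$$\text{every set of }k\text{ gates, }1\le k\le8EL,\text{ spans fewer than }\big(1+\tfrac1{2L}\big)k\text{ wires.} \tag{8}$$

To see that this is possible, draw them uniformly and independently, and put $r=\lceil(1+\frac1{2L})k\rceil$. Any $r$ given output ports are all joined to a given set of $k$ gates with probability at most $(k/N)^r$. So (8) fails for a given $k$ with probability at most

$$\binom{LN}{k}\binom{ks}{r}\Big(\frac kN\Big)^r\le\Big(\frac{3LN}{k}\Big)^k\Big(\frac{3sk}{N}\Big)^r\le\Big[9Ls\Big(\frac{3sk}{N}\Big)^{\frac1{2L}}\Big]^k\le3^{-k},$$

where the last two steps use (7). The sum over $k$ is less than 1.

*The code.* Let $\mathcal V$ be the space of real functions $f$ on the wires whose restriction to the ports of each gate lies in $V$. Counting constraints,

$$n:=\dim\mathcal V\ge(L+1)Ns-LN(2s-\dim V)\ge Ns/2 .$$

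By (5) with $u=1$, the sum of $f^2$ is the same over each of the $L+1$ layers of wires. This common value $\|f\|^2$ is thus a positive definite form. Identify $\mathcal V$ isometrically with $\mathbb R^n$, and make each wire $x$ a node with the single row $f\mapsto f(x)$. The redundancy is $M/n\le2(L+1)=O(a/\log a)$.

Suppose each gate $G$ is given a function $u_G:\Omega\to\{0,1\}$ of degree at most $a$. For a wire $x$, let $u^-(x)$ be the value at the port it leaves, and $u^+(x)$ the value at the port it enters. Put $u^-=0$ on source wires and $u^+=1$ on sink wires. Summing (5) over all gates gives

$$\sum_x\big(u^+(x)-u^-(x)\big)f(x)^2=\sum_{x\text{ sink}}f(x)^2=\|f\|^2 .$$

Given at most $E$ failed wires, it therefore suffices to choose the $u_G$ so that

$$u^-\le u^+\text{ on all wires},\qquad u^-=u^+\text{ on the failed wires}. \tag{9}$$

The weights $u^+-u^-$ then lie in $\{0,1\}$ and satisfy (3).

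*Step 1: enclosing the failures.* Let $K$ initially be the set of at most $2E$ gates incident to failed wires. Whenever a directed path has both ends in $K$ and a nonempty interior disjoint from $K$, add its interior to $K$. Each step adds at most $L$ gates, and adds more spanned wires than gates.

After $6E$ steps, we would have $|K|\le8EL$, and $K$ would span at least $|K|+4E\ge(1+\frac1{2L})|K|$ wires. This contradicts (8). Hence the process stops earlier, with $|K|\le8EL$.

For $G\notin K$, set $u_G\equiv1$ if $G$ is reachable from $K$ by a directed path, and $u_G\equiv0$ otherwise. Then $u^-\le u^+$ on wires between gates outside $K$. A wire from $K$ to an outside gate has $u^+=1$. A wire from an outside gate into $K$ has $u^-=0$, since otherwise the process could continue. On source and sink wires, $u^-\le u^+$ always holds.

Call a wire *constrained* if it is spanned by $K$, or is a failed source or sink wire. Every failed wire is constrained. It remains to choose $u_G$ for $G\in K$ so that $u^-=u^+$ on the constrained wires.

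*Step 2: peeling.* Repeatedly delete from $K$ a gate that has at most $a$ constrained wires, not counting wires to gates already deleted. Call the remaining set the *core*. Each core gate in layers $2,\dots,L-1$ has more than $a$ wires to other core gates.

We claim that the core has no gate in the middle layer $h+1$. Suppose it has one, and let $B_j$ be the ball of radius $j$ about it in the undirected graph on the core. For $j<h$, the set $B_j$ lies in layers $2,\dots,L-1$, so $B_{j+1}$ spans at least $a|B_j|/2$ wires. By (8), it spans at most $\frac32|B_{j+1}|$ wires. Thus $|B_{j+1}|\ge(a/3)|B_j|$, and (7) gives $|B_h|>8EL\ge|K|$, a contradiction.

*Step 3: assigning the functions.* Set $u_G\equiv0$ on core gates before the middle layer, and $u_G\equiv1$ on core gates after it. This gives $u^-=u^+$ on all wires between core gates, and on all source and sink wires at core gates.

Now restore the deleted gates in the reverse order of deletion. When $G$ is restored, at most $a$ of its constrained wires are source wires, sink wires, or wires to gates already assigned. Each prescribes a value in $\{0,1\}$ at one port of $G$. Lemma 2(a) supplies a function $u_G$ with these values. Once all gates are restored, (9) holds. ■

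## Appendix D: Proofs of Theorems 1 and 2

Fix a sufficiently large constant $a_0\ge41$. We first construct $(2^a,2^a/4)$-codes for all $a\ge1$. For $a\le a_0$, use full replication of a single row. This is a selection $(2^a,2^a/2)$-code of length 1 and redundancy at most $2^{a_0}$.

*Step 1: logarithmic redundancy.* For $a>a_0$, set

$$b=\Big\lceil\frac a2+4\log a\Big\rceil\le\frac{2a}3,\quad D=2^b,\quad v=2^{a-b},\quad\epsilon=\frac1a,\quad\tau=a^2v,\quad t=a^4\tau .$$

Since $4\tau\le2^a$, we have $\lceil\sqrt\tau\ln(4\tau)\rceil+1\le a\sqrt\tau=\sqrt t/a$. Corollary 1 gives a $(2^t,\tau)$-code of redundancy at most $2a/(a-1)$.

Moreover, $v$ divides $2^t$, $v=\epsilon^2\tau$, and $t=a^6v\le\epsilon^2D$. Lemma 3 therefore turns the code on $2^b$ nodes into a code on $2^a$ nodes. The tolerated fraction of failures falls by $1/a$, and the redundancies satisfy

$$\frac{\beta_a}{a}\le\frac{2b}{a-1}\cdot\frac{\beta_b}{b}=\Big(1+O\Big(\frac{\log a}{a}\Big)\Big)\frac{\beta_b}{b}.$$

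The successive values of $a$ decrease by a factor of at least $3/2$. Hence the product of these factors is bounded, and the total loss in the tolerated fraction is at most $3/a_0\le1/8$. Each step multiplies the length by at most $2^t$, where $t\le a^22^{a/2}$.

For every $a\ge1$, we thus have a $(2^a,\frac382^a)$-code with $\beta=O(a)$ and $\log n\le a^32^{a/2}$.

*Step 2: quasi-polynomial length.* For $a>a_0$, now set

$$b=\lceil8\log a\rceil\le\frac{2a}{3},\quad D=2^b,\quad v=2^{a-b},\quad\epsilon=\frac1a,\quad\tau=2^a .$$

Take the first code in Lemma 3 from Lemma 4. Then $v$ divides $M$, $v\le\epsilon^2\tau$, and $\log M\le41a^5\le\epsilon^2D$. So a code on $2^b$ nodes yields one on $2^a$ nodes. The redundancy is multiplied by $O(a/b)$, the tolerated fraction falls by $1/a$, and $\log n$ grows by at most $41a^5$.

Apply this once, to the code on $2^b$ nodes from Step 1. The result is a $(2^a,2^a/4)$-code with

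$$\beta=O(a),\qquad\log n\le41a^5+b^32^{b/2}=O(a^5). \tag{10}$$

*Step 3: selection.* Alternatively, apply the reduction $a\mapsto\lceil8\log a\rceil$ of Step 2 repeatedly, until full replication is reached. This takes $O(\log^*a)$ steps and uses only selection codes. Each step multiplies $\beta_a/a$ by at most a constant, and the total loss in the tolerated fraction is again at most $1/8$. The result is a selection $(2^a,2^a/4)$-code with

$$\beta\le a\,2^{O(1+\log^*a)},\qquad\log n=O(a^5). \tag{11}$$

*Step 4: arbitrary $m$ and $e$.* Suppose first that $m\le2e$. Choose $M=2^a$ with $m\le M<2m$, so that $a=O(\log(e+1))$. Treat the $M$ blocks of the code in (10) or (11) as tasks. Give each node an independent, uniformly random set of

$$k=\min\Big\{M,\Big\lceil\frac{5M}{m-e}\Big\rceil\Big\}$$

tasks. If $k=M$, every node holds every task. Otherwise, a given set of $m-e$ nodes misses a given set of more than $M/4$ tasks with probability at most $(3/4)^{k(m-e)}\le(3/4)^{5M}<4^{-M}$. There are at most $2^m2^M\le4^M$ such pairs of sets. So, for some assignment, any $m-e$ nodes together hold all but at most $M/4$ tasks.

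Using one surviving copy of each available task gives an $(m,e)$-code. The redundancy is multiplied by $mk/M\le6m/(m-e)$.

If $m>2e$, form $\lfloor m/(2e)\rfloor$ disjoint groups of $2e$ nodes. Encode a separate part of the data on each group, using the $(2e,e)$-code just constructed, and give the remaining nodes zero rows. This at most doubles the redundancy, and multiplies the length by at most $m$.

Both operations preserve selection codes. Together with (10), (11), and the padding described in Section II, they prove Theorems 1 and 2. ■

## Appendix E: Proof of Theorem 3

We need a fact about random walks.

*Lemma 5:* Let $Y_1,Y_2,\dots$ be i.i.d. and nonnegative with mean $1-\mu$, where $\mu>0$. Let $R_r=\sum_{k=1}^r(Y_k-1)$. Then

$$\sum_{r\ge1}\frac1r\,\mathbb P(R_r\ge0)\le\ln\frac1\mu .$$

*Proof:* Let $\sigma=\min\{r\ge1:R_r<0\}$. For a walk with negative drift, the Sparre Andersen–Spitzer identity [18, §XII.7] states that the left side equals $\ln\mathbb E\sigma$. Every step is at least $-1$, so $R_{\min(\sigma,k)}\ge-1$ for all $k$. Wald's identity gives $\mu\,\mathbb E\min(\sigma,k)\le1$, and hence $\mathbb E\sigma\le1/\mu$. ■

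Let $\mathcal H_m=\sum_{r=1}^m1/r\ge\ln m$. We will show that

$$\ln\beta\ge(e+1)\frac{\mathcal H_m}{m}-1, \tag{12}$$

which implies the theorem.

*Step 1: reduction to a balanced code.* For a nonzero subspace $F\subseteq\mathbb R^n$, let $m(F)$ be the number of blocks $S_i$ that do not vanish on $F$. Choose $F$ to minimize $m(F)/\dim F$. Restrict all blocks to $F$, and delete those that vanish.

The result is a node-weighted code against $e$ failures, with no more nodes and no greater redundancy. Since $\mathcal H_m/m$ decreases with $m$, it suffices to prove (12) for this code. We keep the notation $S,m,n,\beta$, and put $G_i=S_i^\top S_i\ne0$.

For $U\subseteq[m]$, let $\rho(U)$ be the rank of $\sum_{i\in U}G_i$. The kernel of this sum has dimension $n-\rho(U)$, and at most $m-|U|$ blocks are nonzero on it. By minimality, $m-|U|\ge\frac mn(n-\rho(U))$, that is,

$$\rho(U)\ge|U|\,n/m. \tag{13}$$

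*Step 2: scaling.* We use a scaling argument in the style of Forster [19]. Define

$$\phi(x):=\ln\det\Big(\sum_i\exp(x_i)G_i\Big)-\frac nm\sum_ix_i,\qquad x\in\mathbb R^m .$$

We claim that $\phi$ is bounded below. Given $x$, order the nodes so that $x_1\ge\dots\ge x_m$. Choose a basis of $\mathbb R^n$ greedily from the rows of $S$, taking $\rho_j=\rho([j])-\rho([j-1])$ rows from node $j$. Let $\Delta$ be the smallest nonzero squared $n\times n$ minor of $S$. The Cauchy–Binet formula gives

$$\phi(x)\ge\ln\Delta+\sum_j(\rho_j-n/m)x_j\ge\ln\Delta .$$

The last step is summation by parts: the partial sums of $\rho_j-n/m$ are nonnegative by (13), and the full sum is zero.

A smooth function that is bounded below has points of arbitrarily small gradient. So for any $\epsilon\in(0,1)$ there is an $x$ for which $H_j:=\exp(x_j)G_j$ and $T:=\sum_jH_j$ satisfy $\operatorname{tr}(T^{-1}H_j)\ge(1-\epsilon)n/m$ for all $j$. The matrix $T^{-1/2}H_jT^{-1/2}$ is positive semidefinite and has rank at most $\ell$. Therefore

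$$\mu_j:=\frac{\operatorname{tr}(T^{-1}H_jT^{-1}H_j)}{\operatorname{tr}(T^{-1}H_j)}\ge\frac{\operatorname{tr}(T^{-1}H_j)}{\ell}\ge\frac{1-\epsilon}{\beta}. \tag{14}$$

*Step 3: a random test matrix.* For every symmetric $Z$ with trace zero,

$$\big|\{j:\operatorname{tr}(ZH_j)\ge0\}\big|\ge e+1. \tag{15}$$

Otherwise, let these nodes fail. Then $I=\sum_jw_jG_j$, where the sum is over nodes with $\operatorname{tr}(ZG_j)<0$, and the $w_j\ge0$ are not all zero. This would give $\operatorname{tr}Z<0$.

Put $Z_i=T^{-1}H_iT^{-1}$, so that $\sum_iZ_i=T^{-1}$. The numbers $\pi_i=\operatorname{tr}Z_i/\operatorname{tr}T^{-1}$ are positive and sum to 1. Draw $i_1,i_2,\dots$ independently from $\pi$, and let

$$Z^{(r)}:=\sum_{k=1}^r\Big(\frac{Z_{i_k}}{\pi_{i_k}}-T^{-1}\Big).$$

This matrix always has trace zero. For a fixed node $j$,

$$\frac{\operatorname{tr}(Z^{(r)}H_j)}{\operatorname{tr}(T^{-1}H_j)}=\sum_{k=1}^r(\widehat Y_k-1),\qquad\widehat Y_k:=\frac{\operatorname{tr}(Z_{i_k}H_j)}{\pi_{i_k}\operatorname{tr}(T^{-1}H_j)} .$$

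The variables $\widehat Y_k$ are i.i.d. and nonnegative with mean 1, and the event $i_k=j$ contributes exactly $\mu_j$ to this mean. Hence $Y_k:=\widehat Y_k\,\mathbb I\{i_k\ne j\}$ has mean $1-\mu_j$. The first $r$ terms of the two sequences agree except with probability at most $r\pi_j$. By Lemma 5 and (14),

$$\sum_{r=1}^m\frac1r\,\mathbb P\big(\operatorname{tr}(Z^{(r)}H_j)\ge0\big)\le m\pi_j+\ln\frac{\beta}{1-\epsilon}.$$

Summing over $j$, and applying (15) to each $Z^{(r)}$, we obtain

$$(e+1)\,\mathcal H_m\le m+m\ln\frac{\beta}{1-\epsilon}.$$

Letting $\epsilon\to0$ proves (12). ■
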